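\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm,mathtools}
\usepackage{times}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\nph}{{\sf{NP}}-hard}
\newcommand{\nphns}{{\sf{NP}}-hardness}
\newcommand{\esp}{{\sc{ESP-DAG}}}
\newcommand{\dprob}{{\sc{D-ESS-DAG}}}
\newcommand{\mmsa}{{\sc{MMSA}}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\send}{\mathsf{send}}
\newcommand{\opta}{\mathsf{opt}_{\mathrm{a}}}
\newcommand{\opts}{\mathsf{opt}_{\mathrm{s}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\abs}[1]{|#1|}

\newcommand{\probdef}[4]
{
\begin{center}
\begin{tabular}{|l p{0.78\textwidth}|}\hline
\multicolumn{2}{|l|}{\sc{#1}} \\ \hline
{\bf{Input:}} & #2 \\
{\bf{#3:}} & #4 \\ \hline
\end{tabular}
\end{center}
}

\begin{document}

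\title{On the Approximability of Minimizing Energy Consumption of DAG Tasks on Two Machines with a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tasks of a directed acyclic graph (DAG) can be assigned to two heterogeneous machines with minimum energy consumption in polynomial time. We study this problem under a deadline, assuming that each machine can run any number of tasks in parallel. If a task may be recomputed on the other machine, the deadline is easy to check, and an $O(n)$-approximation for $n$ tasks is immediate. We show that this is essentially optimal: the minimum energy is {\nph} to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$. To this end, we prove that the minimum weight of a satisfying input of a monotone circuit of size $N$ is {\nph} to approximate within $N^{1-\varepsilon}$. To our knowledge, no polynomial factor was previously known to be {\nph} for monotone circuits. Finally, we consider relaxed deadlines when all transfers take the same time. Without recomputation, no constant relaxation admits a finite approximation ratio unless $\mathsf{P}=\mathsf{NP}$. With recomputation, five times the deadline suffices to come within a factor of four of the energy of the best assignment.
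\end{abstract}

\section{Introduction}
Splitting a computation between two heterogeneous machines, such as a device and a server or two clusters of cores, is a common way to save energy. Liu, Chen, and Yang~\cite{LCY} model it by the {\sc{Energy-Saving Partition of DAG}} problem (\esp). The vertices of a DAG are tasks, the energy needed by a task depends on its machine, and an output that is needed on another machine is sent there once, at a further cost. They show that the problem is {\nph} for three machines, whereas for two machines it reduces to a minimum cut computation.

In real-time and offloading applications, energy is minimized subject to a deadline. In this paper, we ask how much of the tractability of the two-machine case survives this requirement. If every task must be placed on exactly one machine, then merely meeting the deadline is {\nph}~\cite{AMP}. The classic remedy is to allow \emph{recomputation}, i.e., to let a task run on both machines~\cite{PY}. The deadline can then be checked in linear time, and only the energy remains to be optimized. We determine the best possible exponent of the approximation ratio for this problem. Doing so requires settling the same question for a basic minimization problem on monotone circuits.

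We now give the formal model. Let $[m]=\{1,\dots,m\}$. For a DAG $G$ with vertex set $V(G)$ and arc set $A(G)$, we write $n=\abs{V(G)}$. The sets of inneighbors and outneighbors of a task $v$ are $N^-(v)$ and $N^+(v)$, and $N^+[v]=N^+(v)\cup\{v\}$. Running $v$ on machine $i\in[2]$ consumes energy $p(v,i)$ and has \emph{duration} $t(v,i)$. Sending the output of $v$ from one machine to the other consumes energy $q(v)$ and has \emph{delay} $c(v)$. All these numbers are nonnegative rationals. As in~\cite{AMP}, any number of tasks and transfers may proceed in parallel.

A \emph{schedule} $\sigma$ is a set of \emph{actions} of the form $\run(v,i)$ or $\send(v,i)$. The former runs $v$ on machine $i$ and costs $p(v,i)$. The latter sends the output of $v$ to machine $i$ and costs $q(v)$. The \emph{energy} of $\sigma$ is the total cost of its actions. The time $F(v,i)$ at which $v$ finishes on machine $i$, and the time $R(v,i)$ at which its output is ready there, are defined in topological order by
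\begin{align}
F(v,i)&=\begin{cases} t(v,i)+\max_{u\in N^-(v)}R(u,i), & \text{if }\run(v,i)\in\sigma,\\ +\infty, & \text{otherwise},\end{cases}\label{eq-F}\\
R(v,i)&=\begin{cases}\min\{F(v,i),\,F(v,3-i)+c(v)\}, & \text{if }\send(v,i)\in\sigma,\\ F(v,i), & \text{otherwise}.\end{cases}\label{eq-R}
\end{align}
A maximum over the empty set is $0$. The \emph{makespan} of $\sigma$ is $\max_{v}\min_{i}F(v,i)$. Observe that adding actions never increases the makespan.

\probdef{Deadline Energy-Saving Scheduling of DAG (D-ESS-DAG)}
{A DAG $G$, energy functions $p$ and $q$, time functions $t$ and $c$, and a deadline $d$.}
{Task}{Find a schedule of minimum energy among those of makespan at most $d$.}

An \emph{assignment} is a function $f\colon V(G)\to[2]$. We identify it with the schedule that runs each task $v$ on $f(v)$ only, and sends its output to the other machine exactly when $v$ has an outneighbor there. Its energy is the objective of {\esp}. Its makespan is the largest length of a directed path, where a task $v$ contributes $t(v,f(v))$, and an arc $(u,v)$ with $f(u)\neq f(v)$ contributes $c(u)$. We denote by $\opts$ and $\opta$ the minimum energy of a schedule and of an assignment, respectively, that meets the deadline. Clearly, $\opts\leq\opta$.

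\paragraph{Our Main Contributions}
We show that {\dprob} is {\nph} to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$, even if the algorithm may recompute tasks and is only compared with $\opta$ (Theorem~\ref{thm-main}). This holds when all transfers have unit energy and unit delay. It also holds when time equals energy, so that the input is just a two-machine instance of {\esp} together with a deadline. A simple algorithm achieves the ratio $4n$ (Theorem~\ref{thm-upper}), and hence the exponent is tight.

The heart of the proof is a result of independent interest: {\sc{Minimum Monotone Satisfying Assignment}} on monotone circuits of size $N$ is {\nph} to approximate within $N^{1-\varepsilon}$ (Theorem~\ref{thm-circuit}). This exponent is tight as well, since the all-ones input is an $N$-approximation. The reduction is deterministic and does not use the PCP theorem.

Afterwards, we consider instances in which all delays are equal, and allow the algorithm to exceed the deadline by a constant factor. If it has to output an assignment, no finite ratio is possible unless $\mathsf{P}=\mathsf{NP}$ (Theorem~\ref{thm-slack}). If it may also recompute tasks, it can achieve energy at most $4\opta$ and makespan at most $5d$ (Theorem~\ref{thm-both}). For equal delays, the two relaxations therefore give a constant ratio together, although neither does so alone.

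\section{Related Works}
Ait Aba, Munier Kordon, and Pallez~\cite{AMP} study the makespan of assignments to two machines with unbounded parallelism, and show that it is {\nph} to minimize. Kao et al.~\cite{Hermes} give approximation schemes for the tradeoff between latency and cost on tree-like task graphs. Maack, Meyer auf der Heide, and Pukrop~\cite{MMP} obtain algorithms and hardness results for a sequential server attached to a cloud. In these works, every task is executed once. Recomputation as a means to hide delays was analyzed by Papadimitriou and Yannakakis~\cite{PY}; see Papp, B\"ohnlein, and Yzelman~\cite{PBY} for a recent study of its effect on partitioning and scheduling. If transfers are free and instantaneous, {\dprob} becomes a discrete time-cost tradeoff problem. Skutella~\cite{Skutella} gave bicriteria approximations for that problem by rounding a linear program at a threshold. Our Theorem~\ref{thm-both} follows this approach, using two thresholds.

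{\sc{Minimum Monotone Satisfying Assignment}} (\mmsa) goes back to Goldwasser and Motwani~\cite{GM}, who phrased it as AND/OR scheduling, and to Alekhnovich et al.~\cite{ABMP}. Dinur and Safra~\cite{DS} proved {\nphns} for a factor $2^{\log^{1-o(1)}N}$, already for formulas of depth three. The PCPs of Dinur, Harsha, and Kindler~\cite{DHK} raise this factor to $N^{1/(\log\log N)^{O(1)}}$; see also~\cite{Hirahara}. Charikar, Naamad, and Wirth~\cite{CNW} obtained a polynomial factor under an average-case conjecture on planted dense subgraphs. On the algorithmic side, Chlamt\'a\v{c}, Makarychev, and Vakilian~\cite{CMV} achieve a ratio of about $N^{1-\delta}$ for every fixed depth, where $\delta$ tends to zero as the depth grows.

The work closest to Theorem~\ref{thm-circuit} is that of Umans~\cite{Umans}; see also~\cite{TUZ}. Using dispersers, he proved polynomial hardness for a variant of {\mmsa} in which the circuit accepts a monotone set but need not itself be monotone. We take from this work the idea of encoding a witness by its neighborhood in an expanding graph. That variant does not suffice here, because \eqref{eq-F} and~\eqref{eq-R} cannot express a negation. Our new ingredient is a decoder of polynomial size that has no negations. It draws on several older ideas. Marx~\cite{Marx} used perfect hashing to eliminate negations in the parameterized setting. Keeping a short list of partial witnesses at every level resembles the proof of Mahaney's theorem~\cite{Mahaney}. The composition of an instance with itself was used for {\mmsa} in~\cite{ABMP}, and for min-max path and cut problems in~\cite{KZ}.

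\section{Problems and Tools to Establish Our Results}
A \emph{monotone circuit} consists of input nodes and of AND and OR gates of fan-in two, with one node designated as the output. Its \emph{size} is its number of nodes. The \emph{depth} of a node is the number of arcs on a longest path from an input node to it, and the depth of the circuit is that of its output. The \emph{weight} of a Boolean vector is its number of ones.

\probdef{Minimum Monotone Satisfying Assignment (MMSA)}
{A monotone circuit $C$.}
{Task}{Compute the minimum weight $\mu(C)$ of a vector accepted by $C$.}

Our reductions start from {\sc{3-SAT}} and from the following problem. Both are {\nph}~\cite{Schaefer}.

\probdef{Set Splitting}
{A finite set $X$ and a nonempty collection of triples of elements of $X$.}
{Question}{Can $X$ be colored with two colors so that no triple is monochromatic?}

We also need the expanders of Guruswami, Umans, and Vadhan.

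\begin{lemma}[{\cite[Theorem~3.3]{GUV}}]
\label{lem-guv}
Let $\F_Q$ be a finite field, let $E\in\F_Q[Y]$ be irreducible of degree $m$, and let $h$ and $\ell$ be positive integers. For $f\in\F_Q[Y]$ of degree less than $m$ and $y\in\F_Q$, let
\[\Gamma_y(f)=\bigl(f_0(y),\dots,f_{\ell-1}(y)\bigr)\in\F_Q^{\ell},\qquad\text{where } f_i=f^{h^i}\bmod E.\]
Then every set $\mathcal{F}$ of at most $h^{\ell}$ such polynomials satisfies
\[\bigl|\{(y,\Gamma_y(f)) : f\in\mathcal{F},\ y\in\F_Q\}\bigr|\geq\bigl(Q-(m-1)(h-1)\ell\bigr)\cdot\abs{\mathcal{F}}.\]
\end{lemma}

If $Q$ is a power of two, then $\F_Q$ and $E$ can be constructed deterministically in time polynomial in $m$ and $\log Q$~\cite{Shoup}. If $h$ is a power of two as well, then $\Gamma_y(f+f')=\Gamma_y(f)+\Gamma_y(f')$, because squaring is additive in characteristic two. This linear version was pointed out by Cheraghchi~\cite{Cheraghchi}.

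\section{Energy-Saving Scheduling of DAG with a Deadline}
We first establish the hardness of {\mmsa}, and then transfer it to {\dprob}. Constants hidden in the $O$-notation may depend on $\varepsilon$.

\begin{theorem}
\label{thm-circuit}
Fix $\varepsilon\in(0,1/2)$. Given an integer $N$ in unary and a monotone circuit $C$ of size at most $N$ and depth $O(\log^2N)$, it is {\nph} to distinguish $\mu(C)\leq N^{\varepsilon}$ from $\mu(C)\geq N^{1-\varepsilon}$.
\end{theorem}

The idea is as follows. The input vector is meant to encode a satisfying truth assignment together with its restrictions to all dyadic intervals of variables. By expansion, a vector of small weight encodes only polynomially many such pieces. The circuit joins pieces bottom-up, stores them in hash tables, and discards those that are not encoded. Without negations it cannot detect a collision in a table. However, a collision can only cause a false acceptance. We may therefore take the conjunction over a whole family of hash functions, one of which has no collision. This yields a gap that is almost linear in the number of input nodes. Composing the circuit with itself makes the gap almost linear in the size.

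\begin{proof}
We reduce from {\sc{3-SAT}}. Fix an integer $\ell\geq2$ such that
\begin{equation}
\label{eq-ell}
\frac{\ell+4}{\ell^2+3\ell+3}\leq\varepsilon\qquad\text{and}\qquad\frac{\ell^2}{\ell^2+3\ell+3}\geq1-\varepsilon.
\end{equation}
Let $\varphi$ be a formula with variable set $[m]$, with at least one clause and no repeated clauses. After adding unused variables, we may assume that $m$ is a power of two and $m\geq2\ell$. We identify a truth assignment with its set $U\subseteq[m]$ of true variables. Let
\[h=m^{\ell},\qquad Q=m^{\ell+2},\qquad K=h^{\ell}=m^{\ell^2},\qquad M=Q^{\ell+1}=m^{\ell^2+3\ell+2},\]
and let $P$ be a prime with $2mK^4<P\leq4mK^4$. All these numbers are polynomial in $m$, so $P$ can be found by trial division.

For $U\subseteq[m]$, we define three kinds of values.
\begin{itemize}
\item For $y\in\F_Q$, let $\Gamma_y(U)=\Gamma_y\bigl(\sum_{j\in U}Y^{j-1}\bigr)\in\F_Q^{\ell}$, with $\Gamma_y$ as in Lemma~\ref{lem-guv}.
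\item For $j\in[m]$, let $\chi_j(U)\in\F_2$ be $1$ if $j\in U$, and $0$ otherwise.
\item For $\gamma\in\F_P$, let $\pi_\gamma(U)=\sum_{j\in U}\gamma^j\in\F_P$.
\end{itemize}
Each of these maps is \emph{additive}: its value on the union of two disjoint sets is the sum of its values on the two sets. We call the maps $\Gamma_y$ and $\chi_j$ \emph{features}, and write $Z_\Lambda$ for the codomain of a feature $\Lambda$. We write a literal as a pair $(j,b)$, which is true under $U$ if $\chi_j(U)=b$.

We first construct a circuit $C_1$, temporarily allowing constants and unbounded fan-in. It has $M$ input nodes $x(y,z)$, where $y\in\F_Q$ and $z\in\F_Q^{\ell}$. We say that an input vector $x$ \emph{covers} $U$ if $x(y,\Gamma_y(U))=1$ for all $y\in\F_Q$.

Repeatedly halving $[m]$ gives a binary tree of $2m-1$ \emph{dyadic intervals}. For every $\gamma\in\F_P$, dyadic interval $I$, address $w\in\F_P$, feature $\Lambda$, and $z\in Z_\Lambda$, we create the following gates.
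\begin{enumerate}
\item If $\abs{I}=1$, then $A_\gamma(I,w,\Lambda,z)$ is a constant. It is $1$ exactly if some $U\subseteq I$ satisfies $\pi_\gamma(U)=w$ and $\Lambda(U)=z$.
\item If $I$ has the two halves $I_1$ and $I_2$, then
\begin{equation}
\label{eq-A}
A_\gamma(I,w,\Lambda,z)=\bigvee_{w'\in\F_P,\ z'\in Z_\Lambda}\bigl(B_\gamma(I_1,w',\Lambda,z')\wedge B_\gamma(I_2,w-w',\Lambda,z-z')\bigr).
\end{equation}
\item In both cases,
\begin{align}
T_\gamma(I,w)&=\bigwedge_{y\in\F_Q}\ \bigvee_{z'\in\F_Q^{\ell}}\bigl(A_\gamma(I,w,\Gamma_y,z')\wedge x(y,z')\bigr),\label{eq-T}\\
B_\gamma(I,w,\Lambda,z)&=A_\gamma(I,w,\Lambda,z)\wedge T_\gamma(I,w).\label{eq-B}
\end{align}
\end{enumerate}
Finally, let
\[O_\gamma=\bigvee_{w\in\F_P}\ \bigwedge_{\text{clause }D\text{ of }\varphi}\ \bigvee_{(j,b)\in D}B_\gamma([m],w,\chi_j,b),\]
and let the output of $C_1$ be
\[\Bigl(\bigwedge_{\gamma\in\F_P}O_\gamma\Bigr)\vee\Bigl(\bigwedge_{y,z}x(y,z)\Bigr).\]
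The circuit rejects the all-zeros vector and accepts the all-ones vector, so all constants can be eliminated. It has polynomially many gates, arranged in $O(\log m)$ layers. We replace each of them by a balanced tree of gates of fan-in two. Then $C_1$ has depth $O(\log^2m)$ and size at most $m^{\kappa}$, where the integer $\kappa$ depends only on $\ell$.

\begin{claim}
\label{claim-yes}
If $\varphi$ is satisfiable, then $\mu(C_1)\leq m^{\ell+4}$.
\end{claim}

\begin{proof}
Let $U$ satisfy $\varphi$. Set $x(y,\Gamma_y(U\cap I))=1$ for all $y\in\F_Q$ and all dyadic intervals $I$, and set all other inputs to $0$. The weight of $x$ is at most $2mQ\leq m^{\ell+4}$. Fix any $\gamma$, and let $w_I=\pi_\gamma(U\cap I)$. We show by induction on $\abs{I}$ that
\[B_\gamma\bigl(I,w_I,\Lambda,\Lambda(U\cap I)\bigr)=1\quad\text{for every feature }\Lambda.\]
The gates $A_\gamma(I,w_I,\Lambda,\Lambda(U\cap I))$ equal $1$ for all $\Lambda$. For $\abs{I}=1$ this holds by definition. For $\abs{I}>1$ it follows from~\eqref{eq-A}, additivity, and the induction hypothesis. As $x$ covers $U\cap I$, Equality~\eqref{eq-T} gives $T_\gamma(I,w_I)=1$, and~\eqref{eq-B} completes the induction. Every clause contains a literal $(j,\chi_j(U))$, so the address $w_{[m]}$ witnesses $O_\gamma=1$. Since $\gamma$ was arbitrary, $C_1$ accepts $x$.
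\end{proof}

For the other direction, fix an input vector $x$ of weight less than $K$. Call a subset of $[m]$ a \emph{candidate} if it has at most one element or is the union of two sets covered by $x$.

\begin{claim}
\label{claim-hash}
There exists $\gamma\in\F_P$ such that $\pi_\gamma$ is injective on the candidates.
\end{claim}

\begin{proof}
Since $m\geq2\ell$, we have $(m-1)(h-1)\ell\leq m^2h/2=Q/2$. If $x$ covered $K$ distinct sets, Lemma~\ref{lem-guv} would give it weight at least $KQ/2\geq K$. Hence $x$ covers fewer than $K$ sets, and there are at most $K^2+m+1\leq2K^2$ candidates. They form fewer than $2K^4$ pairs. For $U\neq U'$, the difference $\pi_\gamma(U)-\pi_\gamma(U')$ is a nonzero polynomial in $\gamma$ of degree at most $m$, so it has at most $m$ roots. Thus at most $2mK^4<P$ values of $\gamma$ cause a collision.
\end{proof}

Fix such a value $\gamma$. We define families $\mathcal{A}_I$ and $\mathcal{B}_I$ of subsets of $I$ as follows. If $\abs{I}=1$, let $\mathcal{A}_I=\{\emptyset,I\}$. If $I$ has the halves $I_1$ and $I_2$, let
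\[\mathcal{A}_I=\{U_1\cup U_2 : U_1\in\mathcal{B}_{I_1},\ U_2\in\mathcal{B}_{I_2}\}.\]
In both cases, let $\mathcal{B}_I$ consist of the members of $\mathcal{A}_I$ that are covered by $x$. Notice that every member of $\mathcal{A}_I$ is a candidate.

\begin{claim}
\label{claim-exact}
We have $A_\gamma(I,w,\Lambda,z)=1$ if and only if some $U\in\mathcal{A}_I$ satisfies $\pi_\gamma(U)=w$ and $\Lambda(U)=z$. The same holds with $B_\gamma$ and $\mathcal{B}_I$ in place of $A_\gamma$ and $\mathcal{A}_I$.
\end{claim}

\begin{proof}
We use induction on $\abs{I}$. If $\abs{I}=1$, the statement on $A_\gamma$ is its definition. Otherwise it follows from~\eqref{eq-A}, additivity, and the statement on $B_\gamma$ for the two halves.

Consider now $B_\gamma$, and fix $w$. If no $U\in\mathcal{A}_I$ has $\pi_\gamma(U)=w$, then all gates $A_\gamma(I,w,\cdot,\cdot)$ are $0$, and so are all gates $B_\gamma(I,w,\cdot,\cdot)$, as required. Otherwise, by the choice of $\gamma$, there is exactly one such $U$. Then $A_\gamma(I,w,\Lambda,z)=1$ if and only if $z=\Lambda(U)$. Consequently,
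\[T_\gamma(I,w)=\bigwedge_{y\in\F_Q}x(y,\Gamma_y(U)),\]
which is $1$ if and only if $U\in\mathcal{B}_I$. The statement follows from~\eqref{eq-B}.
\end{proof}

Suppose that $C_1$ accepts $x$. As $K\leq M$, the vector $x$ is not the all-ones vector, and hence $O_\gamma=1$. Let $w$ be an address witnessing this. By Claim~\ref{claim-exact}, every clause of $\varphi$ is satisfied by some $U\in\mathcal{B}_{[m]}$ with $\pi_\gamma(U)=w$. By the choice of $\gamma$, this set $U$ is the same for all clauses, so $\varphi$ is satisfiable. We conclude that
\begin{equation}
\label{eq-no}
\mu(C_1)\geq K=m^{\ell^2}\quad\text{if $\varphi$ is unsatisfiable}.
\end{equation}

It remains to amplify the gap. Let $C_{j+1}$ be obtained from $C_1$ by replacing each of its $M$ input nodes with the output of a separate copy of $C_j$. These copies have disjoint inputs, so $\mu(C_{j+1})=\mu(C_1)\cdot\mu(C_j)$. The circuit $C=C_\kappa$ consists of $1+M+\dots+M^{\kappa-1}\leq M^{\kappa}$ copies of $C_1$. Its size is therefore at most
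\[N\coloneqq m^{\kappa}M^{\kappa}=m^{\kappa(\ell^2+3\ell+3)}.\]
It has depth $O(\log^2N)$ and is constructed in polynomial time. If $\varphi$ is satisfiable, Claim~\ref{claim-yes} and~\eqref{eq-ell} give $\mu(C)\leq m^{\kappa(\ell+4)}\leq N^{\varepsilon}$. Otherwise, \eqref{eq-no} and~\eqref{eq-ell} give $\mu(C)\geq m^{\kappa\ell^2}\geq N^{1-\varepsilon}$.
\end{proof}

We now turn to {\dprob}. We represent truth values by time: a true gate delivers its output on time, and a false gate is one unit late. A task waits for all its inneighbors, which gives AND gates. An OR gate is a task with one inneighbor on each machine. By running next to one of them, it can hide the lateness of that inneighbor behind the transfer from the other.

\begin{theorem}
\label{thm-main}
Fix $\varepsilon\in(0,1)$. Given an instance of {\dprob} with $n$ tasks and a positive integer $r$, it is {\nph} to distinguish $\opta\leq r$ from $\opts>n^{1-\varepsilon}\cdot r$. This holds even if every task has at most two inneighbors, all numbers are positive integers bounded by a polynomial in $n$, an assignment meeting the deadline is given, and either one of the following restrictions is imposed:
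\begin{enumerate}
\item[(a)] $q(v)=c(v)=1$ for all $v$, the function $p$ takes two values, and $d=O(\log^2n)$;
\item[(b)] $t=p$ and $c=q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\varepsilon/3$, and let $(C,N)$ be an instance from Theorem~\ref{thm-circuit}, applied with $\delta$ in place of $\varepsilon$. We may assume that $N^{\delta}>18$, since smaller instances can be solved directly. We may also assume that every node of $C$ has a path to the output $o$. Let $\Delta$ be the depth of $C$, and let
\[n=4N+2,\qquad W=n(6\Delta+3).\]
Let $\tau_0=1$ for Restriction~(a), and $\tau_0=W+2$ for Restriction~(b). For a node $g$ of depth $j$, let $\tau(g)=\tau_0+6j$. The deadline is $d=\tau(o)+1$.

We say that a task $v$ is \emph{pinned to machine $i$ with duration $\theta$} if $t(v,i)=\theta$ and $t(v,3-i)=d+1$. All delays are $1$ unless stated otherwise. For every node of $C$, the DAG $G$ has a task of the same name. The details are as follows.
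\begin{enumerate}
\item \emph{Input nodes.} For~(a), each input node $x$ is a task without inneighbors, with $t(x,1)=t(x,2)=1$. For~(b), we create one task $s$, pinned to machine $1$ with duration $1$, and set $c(s)=W$. Each input node $x$ then has the inneighbor $s$, with $t(x,1)=W+1$ and $t(x,2)=1$.
\item \emph{A gate $g=a\wedge b$.} We create tasks $g^1$ and $g^2$, and the arcs $(a,g^1)$, $(b,g^2)$, $(g^1,g)$, and $(g^2,g)$. The tasks $g^1$, $g^2$, and $g$ are pinned to machine $1$, with durations $\tau(g)-\tau(a)-1$, $\tau(g)-\tau(b)-1$, and $1$, respectively.
\item \emph{A gate $g=a\vee b$.} We create tasks $g^1$, $g^2$, and $g^3$, and the arcs $(a,g^1)$, $(b,g^2)$, $(g^2,g^3)$, $(g^1,g)$, and $(g^3,g)$. The tasks $g^1$ and $g^2$ are pinned to machine $1$, with durations $\tau(g)-\tau(a)-3$ and $\tau(g)-\tau(b)-5$, respectively. The task $g^3$ is pinned to machine $2$ with duration $1$. We set $t(g,1)=2$ and $t(g,2)=1$.
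\item We create a task $o^*$ with the inneighbor $o$, pinned to machine $1$ with duration $1$. We then add isolated tasks, of duration $1$ on both machines, until there are exactly $n$ tasks.
\end{enumerate}
For~(a), we set $p(x,1)=W$ for every input node $x$, and let all other values of $p$ and $q$ be $1$. For~(b), we set $p=t$ and $q=c$. Finally, let $r=(\lfloor N^{\delta}\rfloor+2)W$. The construction takes polynomial time, and the bounds on the numbers and on the inneighbors hold.

Call a schedule \emph{proper} if it runs no pinned task on the wrong machine. For a node $g$ of $C$, let $\lambda(g)=R(g,1)-\tau(g)$ be its \emph{lateness}.

\begin{claim}
\label{claim-late}
Every proper schedule satisfies the following.
\begin{enumerate}
\item[(i)] For an input node $x$, we have $F(x,1)\geq\tau_0$ and $F(x,2)+1\geq\tau_0+1$.
\item[(ii)] For $g=a\wedge b$, we have $F(g,1)\geq\tau(g)+\max\{\lambda(a),\lambda(b)\}$.
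\item[(iii)] For $g=a\vee b$, we have
\begin{align*}
F(g,1)&\geq\tau(g)+\max\{\lambda(a)-1,\lambda(b)\},\\
F(g,2)+1&\geq\tau(g)+\max\{\lambda(a),\lambda(b)-1\}.
\end{align*}
\end{enumerate}
For a proper assignment, the inequality for the machine to which the node is assigned is an equality, and its left side is the time at which the output of the node is ready on machine $1$.
\end{claim}

\begin{proof}
Under~(a), Statement~(i) is immediate. Under~(b), we have $R(s,1)\geq1$ and $R(s,2)\geq W+1$, so $x$ finishes no earlier than $W+2$ on either machine.

For~(ii), the tasks $g^1$ and $g^2$ finish no earlier than $\tau(g)-1+\lambda(a)$ and $\tau(g)-1+\lambda(b)$, respectively.

For~(iii), we have $F(g^1,1)\geq\tau(g)-3+\lambda(a)$ and $F(g^2,1)\geq\tau(g)-5+\lambda(b)$. After one transfer and one unit of computation, $F(g^3,2)\geq\tau(g)-3+\lambda(b)$. It remains to substitute these bounds into
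\begin{align*}
F(g,1)&\geq2+\max\{F(g^1,1),\,F(g^3,2)+1\},\\
F(g,2)&\geq1+\max\{F(g^1,1)+1,\,F(g^3,2)\}.
\end{align*}

An assignment runs every task and contains all transfers needed by its runs, so every step above concerning these runs is an equality. Moreover, every node of $C$ has an outneighbor in $G$ that is pinned to machine $1$. If the node is assigned to machine $2$, its output is therefore sent to machine $1$.
\end{proof}

$(\Rightarrow)$ Suppose that $C$ accepts a vector of weight $k$. We put the true input nodes on machine $1$ and the false ones on machine $2$. A gate $g=a\vee b$ is put on machine $1$ if $b$ is true, and on machine $2$ otherwise. Pinned tasks go to their machines, and isolated tasks are placed arbitrarily.

By Claim~\ref{claim-late} and induction on the depth, every true node has lateness $0$ and every false node has lateness $1$. This is clear for input nodes and AND gates. For $g=a\vee b$, we obtain $\lambda(g)=\max\{\lambda(a)-1,0\}=0$ if $b$ is true, and $\lambda(g)=\max\{\lambda(a),0\}=\lambda(a)$ if $b$ is false. Hence $o^*$ finishes at time $\tau(o)+1=d$. Every task is isolated or has a path to $o^*$, so the deadline is met.

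Each of the $k$ true input nodes costs at most $W+1$, and the transfer from $s$, if present, costs $W$. Every other run costs at most $6\Delta+2$, and every other transfer costs $1$. The energy is thus at most $(k+1)W+n(6\Delta+3)=(k+2)W$. In particular, $\mu(C)\leq N^{\delta}$ implies $\opta\leq r$. Applied to the all-ones vector, the same construction provides the assignment that is given with the instance.

$(\Leftarrow)$ Let $\sigma$ be any schedule meeting the deadline. We delete all runs of duration greater than $d$. By induction along a topological order, all values of $F$ and $R$ that were at most $d$ remain unchanged. We may thus assume that $\sigma$ is proper.

Declare an input node $x$ true if $\run(x,1)\in\sigma$, and evaluate $C$. By~\eqref{eq-R}, every node $g$ of $C$ satisfies $R(g,1)\geq\min\{F(g,1),F(g,2)+1\}$. Claim~\ref{claim-late} therefore yields the following.
\begin{itemize}
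\item Every input node has lateness at least $0$, and at least $1$ if it is false.
\item If $g=a\wedge b$, then $\lambda(g)\geq\max\{\lambda(a),\lambda(b)\}$.
\item If $g=a\vee b$, then $\lambda(g)\geq\min\{\lambda(a),\lambda(b)\}$.
\end{itemize}
By induction, every false node has lateness at least $1$. Since $d\geq F(o^*,1)\geq\tau(o)+\lambda(o)+1$, we have $\lambda(o)\leq0$, and so $o$ is true. Hence at least $\mu(C)$ input nodes are run on machine $1$, each at a cost of at least $W$.

If $\mu(C)\geq N^{1-\delta}$, then $r\leq3N^{\delta}W$, $N^{\delta}>18$, and $n\leq6N$ give
\[\opts\geq N^{1-\delta}W\geq\frac{N^{1-2\delta}}{3}\cdot r>6N^{1-3\delta}\cdot r\geq n^{1-\varepsilon}\cdot r.\qedhere\]
\end{proof}

Under Restriction~(a), every finite makespan is an integer and $d=O(\log^2n)$. A schedule of makespan at most $d+1/2$ thus meets the deadline, and we obtain the following result.

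\begin{corollary}
\label{cor-main}
For every $\varepsilon\in(0,1)$ there exists $\eta>0$ with the following property. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm finds a schedule of energy at most $n^{1-\varepsilon}\cdot\opta$ and makespan at most $(1+\eta/\log^2n)\cdot d$ whenever some assignment meets the deadline. This holds even if $q$ and $c$ are constantly $1$.
\end{corollary}

The next algorithm shows that the exponent in Theorem~\ref{thm-main} cannot be improved.

\begin{theorem}
\label{thm-upper}
One can decide in linear time whether some schedule meets the deadline. If so, such a schedule of energy at most $4n\cdot\opts$ can be found in polynomial time.
\end{theorem}

\begin{proof}
The schedule consisting of all $4n$ actions has the smallest makespan, which is computed from~\eqref{eq-F} and~\eqref{eq-R}. Assume that it meets the deadline. Let $\sigma_\theta$ consist of all actions of cost at most $\theta$, and let $\theta$ be the smallest cost of an action for which $\sigma_\theta$ meets the deadline. An optimal schedule is contained in $\sigma_{\theta'}$, where $\theta'$ is the cost of its most expensive action. Hence $\theta\leq\theta'\leq\opts$, and $\sigma_\theta$ has energy at most $4n\cdot\opts$.
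\end{proof}

\section{Energy-Saving Scheduling of DAG with a Relaxed Deadline}
We now allow the makespan to exceed the deadline by a constant factor, and consider instances in which all delays are equal. We first show that this relaxation does not help an algorithm that has to output an assignment.

\begin{theorem}
\label{thm-slack}
Fix $\beta\geq1$. Given an instance of {\dprob} in which all delays are $1$, it is {\nph} to distinguish the case $\opta=0$ from the case that every assignment of energy $0$ has makespan greater than $\beta d$.
\end{theorem}

\begin{proof}
We reduce from {\sc{Set Splitting}}. We first build DAGs $H_0,H_1,\dots$ in which every task carries a \emph{name}, where several tasks may share a name. Each $H_j$ has an entry task named $a$ and an exit task named $b$, where $a,b\notin X$. Every task lies on a path from the entry to the exit.

The DAG $H_0$ is a single arc. The DAG $H_1$ has two paths from the entry to the exit for every triple $\{x,y,z\}$. All these paths are internally disjoint, and the names along the two paths are
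\[(a,x,a,y,a,z,a,b)\qquad\text{and}\qquad(a,b,x,b,y,b,z,b).\]
We obtain $H_{j+1}$ from $H_1$ by replacing every arc $(u,v)$ with a copy of $H_j$ whose entry is $u$ and whose exit is $v$. In this copy, the names $a$ and $b$ are replaced by the names of $u$ and $v$, and all other names are new.

Color the names with two colors. The \emph{length} of the coloring is the largest number of bichromatic arcs on a directed path. Suppose that $a$ and $b$ have different colors. In $H_1$, both paths of a triple have at most $5$ bichromatic arcs if the triple is not monochromatic. Otherwise, one of them has $7$. Induction on $j$ now gives the following.
\begin{itemize}
\item For a Yes-instance, the colors of $a$ and $b$ extend to a coloring of $H_j$ of length at most $5^j$. Indeed, color $X$ at the top level so that no triple is monochromatic. Apply the induction hypothesis to each copy that replaces a bichromatic arc, and color every other copy with a single color.
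\item For a No-instance, every extension has length at least $7^j$. Indeed, some path at the top level has $7$ bichromatic arcs, and the induction hypothesis applies to the copies replacing them.
\end{itemize}

Fix a constant $j$ with $(7/5)^j>\beta$. We obtain $G$ from $H_j$ by adding, for every name $\nu$, a task $s_\nu$ with arcs to all tasks named $\nu$. Let $q(s_\nu)=1$ for all names $\nu$, let $p(s_a,2)=p(s_b,1)=1$, and let all other energies be $0$. All durations are $0$, all delays are $1$, and $d=5^j$. The instance has polynomial size. Its assignments of energy $0$ correspond exactly to the colorings that give $a$ color $1$ and $b$ color $2$, and the makespan of such an assignment is the length of the coloring. The theorem follows.
\end{proof}

The instances above are hard because a path may switch between the machines very often. Recomputation lets us prevent this. We run a task on both machines whenever a linear relaxation is undecided about it. Between two consecutive transfers, a path must then cross the entire undecided range, and the relaxation has already paid for this crossing.

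\begin{theorem}
\label{thm-both}
Suppose that all delays are equal and that some assignment meets the deadline. Then a schedule of energy at most $4\opta$ and makespan at most $5d$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $c$ denote the common delay. If $c>d$, an assignment meeting the deadline puts each weakly connected component of $G$ on a single machine. We find an optimal one by trying both machines for each component. From now on, assume that $c\leq d$.

We use variables $x_v\in[0,1]$ and real variables $x_v^-$, $x_v^+$, and $z_v$. Write
\[\bar p_v=(1-x_v)\,p(v,1)+x_v\,p(v,2)\qquad\text{and}\qquad\bar t_v=(1-x_v)\,t(v,1)+x_v\,t(v,2).\]
We minimize $\sum_v\bigl(\bar p_v+q(v)(x_v^+-x_v^-)\bigr)$ subject to
\begin{align*}
&x_v^-\leq x_u\leq x_v^+ &&\text{for all }v\in V(G)\text{ and }u\in N^+[v],\\
&\bar t_v\leq z_v\leq d &&\text{for all }v\in V(G),\\
&z_u+c\cdot\abs{x_u-x_v}+\bar t_v\leq z_v &&\text{for all }(u,v)\in A(G).
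\end{align*}
This is a linear program, as each constraint in the last line amounts to two linear inequalities. An assignment $f$ meeting the deadline yields a feasible solution whose value is its energy: let $x_v=f(v)-1$ and $z_v=F(v,f(v))$, and choose $x_v^-$ and $x_v^+$ tightly. Hence an optimal solution, which we now fix, has value at most $\opta$.

Choose $\theta$ uniformly from $[1/4,1/2]$, and let
\[S_1=\{v : x_v\leq\theta+1/4\}\qquad\text{and}\qquad S_2=\{v : x_v\geq\theta\}.\]
These sets cover $V(G)$. Our schedule contains $\run(v,i)$ for all $v\in S_i$, and $\send(v,i)$ for all $v\notin S_i$ that have an outneighbor in $S_i$. We have $1-x_v\geq1/4$ on $S_1$ and $x_v\geq1/4$ on $S_2$. Therefore,
\begin{equation}
\label{eq-four}
\sum_{i\,:\,v\in S_i}p(v,i)\leq4\bar p_v,\qquad\text{and}\qquad t(v,i)\leq4\bar t_v\ \text{ if }v\in S_i.
\end{equation}

We first bound the energy. The action $\send(v,2)$ is used only if $x_v<\theta\leq x_v^+$, and $\send(v,1)$ is used only if $x_v^-\leq\theta+1/4<x_v$. The expected number of transfers of $v$ is thus at most $4(x_v^+-x_v^-)$. Together with~\eqref{eq-four}, this bounds the expected energy by $4\opta$. Only $O(n)$ different schedules arise as $\theta$ varies, and we output a cheapest one.

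It remains to bound the makespan for every $\theta$. Let $v\in S_i$. By unrolling~\eqref{eq-F} and~\eqref{eq-R}, we find a directed path $(v_1,\dots,v_k)$ ending in $v$, and machines $i_1,\dots,i_k$ with $v_j\in S_{i_j}$, such that
\[F(v,i)=\sum_{j=1}^{k}t(v_j,i_j)+c\cdot\abs{J},\qquad\text{where }J=\{j<k : i_j\neq i_{j+1}\}.\]
Moreover, $v_j\notin S_{i_{j+1}}$ for every $j\in J$. Hence $x_{v_j}<\theta$ at a switch from machine $1$ to machine $2$, and $x_{v_j}>\theta+1/4$ at a switch in the opposite direction. The two kinds of switches alternate along the path, so
\[\sum_{j=1}^{k-1}\abs{x_{v_j}-x_{v_{j+1}}}\geq\frac{\abs{J}-1}{4}.\]
Using~\eqref{eq-four} and summing the constraints along the path, we arrive at
\[F(v,i)\leq4\Bigl(\sum_{j=1}^{k}\bar t_{v_j}+c\sum_{j=1}^{k-1}\abs{x_{v_j}-x_{v_{j+1}}}\Bigr)+c\leq4z_v+c\leq5d.\qedhere\]
\end{proof}

\section{Conclusion}
On two machines with unbounded parallelism, a deadline turns energy minimization from a minimum cut problem into one whose best approximation ratio has exponent one, unless $\mathsf{P}=\mathsf{NP}$, even if tasks may be recomputed. We proved the same statement for {\mmsa} on monotone circuits. For equal delays, recomputation together with a constant relaxation of the deadline gives a constant ratio with respect to the best assignment.

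Three questions remain open. First, what is the smallest relaxation of the deadline that admits a constant ratio for equal delays? Corollary~\ref{cor-main} and Theorem~\ref{thm-both} place it between $1+\Omega(1/\log^2n)$ and $5$. Second, does Theorem~\ref{thm-both} extend to arbitrary delays, or to a comparison with $\opts$? Third, is {\mmsa} {\nph} to approximate within a polynomial factor on monotone formulas? Our circuits reuse their gates heavily, and unfolding them only gives formulas of quasipolynomial size.

\begin{thebibliography}{99}
\small

\bibitem{AMP} M.~Ait Aba, A.~Munier Kordon, and G.~Pallez. Scheduling on two unbounded resources with communication costs. In \emph{Euro-Par}, 2019.

\bibitem{ABMP} M.~Alekhnovich, S.~Buss, S.~Moran, and T.~Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symb. Log.}, 66(1), 2001.

\bibitem{CNW} M.~Charikar, Y.~Naamad, and A.~Wirth. On approximating target set selection. In \emph{APPROX/RANDOM}, 2016.

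\bibitem{Cheraghchi} M.~Cheraghchi. \emph{Applications of Derandomization Theory in Coding}. PhD thesis, EPFL, 2010.

\bibitem{CMV} E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In \emph{APPROX/RANDOM}, 2023.

\bibitem{DHK} I.~Dinur, P.~Harsha, and G.~Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In \emph{STOC}, 2015.

\bibitem{DS} I.~Dinur and S.~Safra. On the hardness of approximating label-cover. \emph{Inf. Process. Lett.}, 89(5), 2004.

\bibitem{GM} M.~Goldwasser and R.~Motwani. Intractability of assembly sequencing: Unit disks in the plane. In \emph{WADS}, 1997.

\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.

\bibitem{Hirahara} S.~Hirahara. NP-hardness of learning programs and partial MCSP. In \emph{FOCS}, 2022.

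\bibitem{Hermes} Y.-H. Kao, B.~Krishnamachari, M.-R. Ra, and F.~Bai. Hermes: Latency optimal task assignment for resource-constrained mobile computing. \emph{IEEE Trans. Mob. Comput.}, 16(11), 2017.

\bibitem{KZ} A.~Kasperski and P.~Zieli\'nski. On the approximability of minmax (regret) network optimization problems. \emph{Inf. Process. Lett.}, 109(5), 2009.

\bibitem{LCY} W.~Liu, J.-J. Chen, and Y.~Yang. On the complexity of minimizing energy consumption of partitioning DAG tasks. arXiv:2404.01022, 2024.

\bibitem{MMP} M.~Maack, F.~Meyer auf der Heide, and S.~Pukrop. Server cloud scheduling. In \emph{WAOA}, 2021.

\bibitem{Mahaney} S.~R. Mahaney. Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis. \emph{J. Comput. Syst. Sci.}, 25(2), 1982.

\bibitem{Marx} D.~Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{J. Comput. Syst. Sci.}, 79(1), 2013.

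\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. Towards an architecture-independent analysis of parallel algorithms. \emph{SIAM J. Comput.}, 19(2), 1990.

\bibitem{PBY} P.~A. Papp, T.~B\"ohnlein, and A.~N. Yzelman. Replication in graph partitioning and scheduling problems. arXiv:2605.00209, 2026.

\bibitem{Schaefer} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem{Shoup} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.}, 54, 1990.

\bibitem{Skutella} M.~Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. \emph{Math. Oper. Res.}, 23(4), 1998.

\bibitem{TUZ} A.~Ta-Shma, C.~Umans, and D.~Zuckerman. Lossless condensers, unbalanced expanders, and extractors. \emph{Combinatorica}, 27(2), 2007.

\bibitem{Umans} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, 1999.

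\end{thebibliography}

\end{document}
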